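# THE LAGRANGEAN BOUND FOR THE QUADRATIC KNAPSACK PROBLEM BY BALANCING ROW SUMS

Claude

*Autonomous unpublished manuscript*

A short proof is given of a theorem of Chaillou, Hansen and Mahieu: for a quadratic knapsack problem with non-negative data, $n$ variables and $m$ quadratic terms, the best Lagrangean multiplier and bound are obtained from at most $n-1$ maximum flows, in networks with at most $n+2$ vertices and $n+m$ arcs. The flows serve only to rewrite the profit matrix. Once this is done, the multiplier is read from the row sums as in the linear knapsack problem. No supermodular inequality, inclusion property or search along the Lagrangean function is needed.

## 1. INTRODUCTION.

Let $V=\{1,\dots,n\}$ be a set of items. The *quadratic knapsack problem* of Gallo, Hammer and Simeone ([8]) is

$$\text{Maximize } f(x)=\sum_{i\in V}\sum_{j\in V}c_{ij}x_ix_j\quad\text{subject to}\quad \sum_{j\in V}a_jx_j\le b,\quad x\in\{0,1\}^n, \tag{1}$$

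where $c_{ij}\ge0$, $a_j\ge0$ and $b>0$. Let $m$ be the number of pairs $i<j$ with $c_{ij}+c_{ji}>0$. Each $\lambda\ge0$ gives the upper bound

$$\overline f(\lambda)=\max_{x\in\{0,1\}^n}\Big\{f(x)+\lambda\Big(b-\sum_{j\in V}a_jx_j\Big)\Big\}. \tag{2}$$

We prove the main result of Chaillou, Hansen and Mahieu ([3]) in the following form.

**Theorem.** *For problem (1), the smallest minimizer $\lambda^*\ge 0$ of $\overline f$ and the bound $\overline f(\lambda^*)$ can be found with at most $n-1$ maximum flow computations, each in a network with at most $n+2$ vertices and $n+m$ arcs, and $O(n^3)$ other operations. The same flows determine $\overline f(\lambda)$ for all $\lambda\ge0$ and all $b>0$.*

The proof in [3] has three parts. It expresses (2) as a minimum cut problem, shows that optimal solutions for different multipliers are nested, and locates $\lambda^*$ by intersecting supporting lines of $\overline f$. The shortest version known to us derives the second part from the supermodularity of $f$, the setting of Gallo and Simeone ([9]), and keeps the other two. Parametric flow methods ([7], [11]) are faster, but rest on the first two parts and on the analysis of a particular flow algorithm.

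We show instead that the matrix can be rewritten so that replacing $f$ by the linear function of its row sums does not change $\overline f$. The only fact used about flows is that a maximum flow has no augmenting path.

The devices employed have earlier sources. Moving profit between $c_{ij}$ and $c_{ji}$ is the reformulation of Caprara, Pisinger and Toth ([2]), who choose the amounts by subgradient optimization. Reading a residual network as a rewritten quadratic function is standard in pseudo-Boolean optimization ([1]). Our balance condition is of the kind used by Hajek ([10]) for loads and by Tarjan et al. ([14]) for parametric flows. The closest earlier work is Fujishige's decomposition algorithm ([6]), from which we take the recursive splitting at the mean ratio; flow versions appear in Devanur et al. ([5]) and Tatti ([15]). What is offered here is the resulting proof of the theorem, which uses no result from these papers.

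Three properties of row sums are established in section 2. The algorithms and the proof of the theorem follow in section 3. An example and a comparison with the earlier proofs are given in section 4.

## 2. PROPERTIES OF THE ROW SUMS.

If $a_j=0$, we may fix $x_j=1$ in (2), since $f$ is non-decreasing. Each term $x_ix_j$ then becomes a diagonal term, and we are left, up to a known constant, with a smaller problem of the same form. If no item remains, $\lambda^*=0$. We therefore assume that all $a_j>0$.

Define the *row sum* and the *ratio* of item $i$ by

$$p_i=\sum_{j\in V}c_{ij},\qquad r_i=p_i/a_i .$$

They always refer to the current matrix. For $K\subseteq V$, write $p(K)=\sum_{i\in K}p_i$ and $a(K)=\sum_{i\in K}a_i$.

A *transfer within $K$* subtracts an amount between $0$ and $c_{ij}$ from $c_{ij}$ and adds it to $c_{ji}$, for two distinct items $i,j\in K$. It leaves $f$, $m$, $p(K)$ and the rows outside $K$ unchanged. We call $K$ *balanced* if

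$$c_{ij}=0\quad\text{whenever } i,j\in K\text{ and } r_i>r_j .$$

**Property 1.** *If $V$ is balanced, then for all $\lambda\ge0$*

$$\overline f(\lambda)=\lambda b+\sum_{j\in V}\max(0,\;p_j-\lambda a_j). \tag{3}$$

*Proof.* The expression maximized in (2) equals

$$\lambda b+\sum_{j}(p_j-\lambda a_j)x_j-\sum_{i}\sum_{j}c_{ij}x_i(1-x_j).$$

Set $x_j=1$ exactly when $r_j>\lambda$. This maximizes the single sum. By balance it also makes the double sum vanish, and that sum is never negative. ∎

It remains to balance $V$. The next property will allow two parts of $V$ to be treated independently.

**Property 2.** *A sequence of transfers within $K$ that ends with $K$ balanced neither raises the largest ratio in $K$ nor lowers the smallest.*

*Proof.* Let $H$ be the set of items of $K$ with the largest final ratio. The transfers change $p(H)$ only through the entries $c_{ij}$ with $i\in H$ and $j\in K\setminus H$, and these end at zero. So $p(H)$ has not increased, and some item of $H$ began with at least its final ratio.

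Likewise, let $L$ be the set of items of $K$ with the smallest final ratio. The entries from $K\setminus L$ to $L$ end at zero. So $p(L)$ has not decreased, and some item of $L$ began with at most its final ratio. ∎

One maximum flow provides the two parts.

**Property 3.** *Let $K\neq\emptyset$ and $\mu=p(K)/a(K)$. One maximum flow, in a network with $|K|+2$ vertices and at most $|K|+m$ arcs, yields transfers within $K$ after which either all ratios in $K$ equal $\mu$, or $K$ is split into non-empty sets $S$ and $T$ with*

$$r_i\ge\mu\ge r_j\quad\text{and}\quad c_{ij}=0\qquad\text{for all } i\in S,\ j\in T. \tag{4}$$

*Proof.* First transfer all of $c_{ji}$ to $c_{ij}$ for each pair $i<j$ in $K$. Then form a network on $K$, a source $s$ and a sink $t$, with the following arcs:

- for each pair $i<j$ in $K$ with $c_{ij}>0$, an arc $(i,j)$ of capacity $c_{ij}$;
- for each $j\in K$, one arc of capacity $|p_j-\mu a_j|$, namely $(s,j)$ if $r_j\ge\mu$ and $(j,t)$ otherwise.

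Find a maximum flow. For each arc $(i,j)$ between items, transfer the amount it carries from $c_{ij}$ to $c_{ji}$. The off-diagonal entries within $K$ are now the residual capacities between items. By flow conservation, $p_j-\mu a_j$ is now the unused capacity of $(s,j)$, or minus the unused capacity of $(j,t)$.

Let $S$ consist of the items of $K$ with ratio above $\mu$ and all items reachable from them along positive entries within $K$. Let $T=K\setminus S$. By construction, the ratios in $T$ are at most $\mu$ and the entries from $S$ to $T$ are zero. No item of $S$ has ratio below $\mu$, for this would give an augmenting path. Hence (4) holds. If $S$ or $T$ is empty, all ratios in $K$ lie on one side of their weighted mean $\mu$, and so all equal it. ∎

## 3. ALGORITHMS.

The first algorithm applies to a non-empty set $K\subseteq V$.

**ALGORITHM 1.**

a) *Single item.* If $|K|=1$, end.

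b) *Maximum flow.* Make the transfers of Property 3. If all ratios in $K$ are now equal, end.

c) *Recursion.* Apply Algorithm 1 to $S$, then to $T$.

**Property 4.** *Algorithm 1 balances $K$ by transfers within $K$, using at most $|K|-1$ maximum flows.*

*Proof.* We use induction on $|K|$. The claim is clear if the algorithm ends in a) or b). Otherwise step c) balances $S$ and $T$, and neither call changes the rows of the other set or the entries between the two sets. By Property 2, (4) still holds afterwards. Two items of $K$ with $r_i>r_j$ thus lie both in $S$, or both in $T$, or have $i\in S$ and $j\in T$. In each case $c_{ij}=0$. The number of flows is at most

$$1+(|S|-1)+(|T|-1)=|K|-1.\qquad ∎$$

The second algorithm applies Dantzig's rule for the linear knapsack problem ([4]) to the row sums.

**ALGORITHM 2.**

a) *Balancing.* Apply Algorithm 1 to $V$, then renumber the items so that $r_1\ge\dots\ge r_n$.

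b) *Multiplier.* If $a(V)\le b$, set $\lambda^*:=0$. Otherwise set $\lambda^*:=r_k$, where $k$ is the first index with $a_1+\dots+a_k>b$.

c) *Bound.* Compute $\overline f(\lambda^*)$ from (3).

*Proof of the Theorem.* By Properties 3 and 4, step a) balances $V$ with at most $n-1$ flows, in networks of the stated size, and it does not involve $b$. By Property 1, formula (3) then gives $\overline f$ for all $\lambda\ge0$ and $b>0$.

The right-hand slope of (3) at $\lambda$ is $b-a(\{j:r_j>\lambda\})$. For the value $\lambda^*\ge0$ chosen in step b), this slope is negative when $0\le\lambda<\lambda^*$ and non-negative when $\lambda\ge\lambda^*$. So $\lambda^*$ is the smallest minimizer.

Each flow is accompanied by $O(n^2)$ other operations, and the remaining work is $O(n^2)$. ∎

With an $O(n^3)$ flow algorithm such as Karzanov's ([12]), the total is $O(n^4)$ operations, as in [3]. The vector used in the proof of Property 1, taken at $\lambda^*$, is an optimal solution of (2) that is feasible for (1).

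## 4. EXAMPLE AND COMPARISON.

Let $f=2x_1+x_2+7x_1x_2+2x_2x_3$ and $a=(1,1,1)$. The triangular matrix has row sums $(9,3,0)$, and $\mu=4$. The first flow sends 3 units along $(1,2)$ and 2 units along $(2,3)$. This gives row sums $(6,4,2)$, with $S=\{1,2\}$ and $T=\{3\}$. The call on $S$ uses a second flow and ends with row sums $(5,5,2)$. Hence

$$\overline f(\lambda)=\lambda b+2\max(0,5-\lambda)+\max(0,2-\lambda).$$

For $b=5/2$ we obtain $\lambda^*=2$ and the bound 11, while the optimum of (1) is 10.

The three parts of the proof in [3] compare with the present argument as follows.

- *The cut formula* (Property 6 of [3], after Picard and Ratliff [13]). We keep the network and the row-sum identity behind it. We never compute the capacity of a cut or the value of a flow.
- *The inclusion property* (Property 4 of [3]). This is the central lemma of [3], proved by comparing two optimal solutions with their union and intersection. No such comparison occurs here. A nested family of optimal solutions, the sets $\{j:r_j>\lambda\}$, appears as a by-product.
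- *The search for $\lambda^*$* (Algorithm 1 of [3]). There are no supporting lines to maintain, no segments to count and no ties between optimal solutions to consider, since (3) gives the whole function.

The theorem could also be derived from the general decomposition algorithm of [6]. That route needs the theory of bases under restriction and contraction, and then the cut formula to turn each step into a flow problem. The balanced flows of [5] are defined by minimizing a Euclidean norm in a bipartite network, where the direct encoding of (1) takes an extra vertex for each quadratic term. Working on the matrix itself, we justify the recursion by Property 2 alone.

Finally, the recursion gives the count $n-1$ directly, whereas the count printed in [3] needs a small repair. It assumes that $\overline f$ has at most $n$ linear segments, but there can be $n+1$. For $f=4x_1+2x_2$, $a=(2,2)$ and $b=3$, the slopes are $-1$, $1$ and $3$, and the algorithm of [3] computes two flows, at $\lambda=3/2$ and $\lambda=1$. Algorithm 2 computes one.
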